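# POLYNOMIAL BOLZA PROBLEMS THAT ARE CALM ONLY AT RATIONAL ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normal form of the Lagrangian and Hamiltonian necessary conditions for the generalized Bolza problem is obtained under a calmness assumption. In semialgebraic programming this assumption holds for generic right-hand sides. We show that the analogue for Bolza problems is false. For each integer $d\ge2$ we construct a problem with polynomial data, affine in a bounded control, and with one scalar terminal constraint $y(1)=s$, $|s|<1$. Its value function is explicit and has Hölder exponent exactly $1/d$ at every point, so it is nowhere differentiable. When $s$ is irrational, the problem is not calm at any solution. A second problem has two terminal constraints and semialgebraic data of any prescribed finite smoothness. For almost every endpoint in the unit square, none of its solutions satisfies the necessary conditions in normal form.

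*2020 Mathematics Subject Classification.* 49K21, 49K40, 49J52, 14P10.

*Key words and phrases.* Bolza problem, calmness, value function, polynomial control system, exact penalization.

## 1. Introduction

We consider the generalized problem of Bolza, in which one minimizes
$$B(x)=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt$$
over the arcs $x\in W^{1,1}([0,1],\mathbf R^n)$, with $\ell$ and $L$ extended-valued. The necessary conditions in normal form attach to a solution $z$ an arc $p$ such that
$$\dot p(t)\in\operatorname{co}\{\pi:\ (\pi,p(t))\in\partial L(t,z(t),\dot z(t))\}\quad a.e.,\tag{1.1}$$
$$(p(0),-p(1))\in\partial\ell(z(0),z(1)),\tag{1.2}$$
$$\langle p(t),\dot z(t)\rangle-L(t,z(t),\dot z(t))=H(t,z(t),p(t))\quad a.e.\tag{1.3}$$
Here $\partial$ is the limiting subdifferential and $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. The Hamiltonian counterpart of (1.1) is
$$\dot p(t)\in\operatorname{co}\{\pi:\ (-\pi,\dot z(t))\in\partial H(t,z(t),p(t))\}\quad a.e.\tag{1.4}$$

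Jourani [10, Theorem 3.4] obtains (1.1)–(1.3) without convexity when $L$ is epi-Lipschitzian and the problem is *calm* in the sense of Clarke [4]. Theorem 5.1 of [10] states the analogue for (1.4). Related conditions are due to Ioffe [8] and Clarke [6]. Vinter [15] showed that, without convexity, the Hamiltonian inclusion may fail at a $W^{1,1}$-local minimizer. That difficulty plays no role here, since our velocity sets are convex and our solutions are global.

Calmness is an assumption on the value function rather than on the data, and there are two reasons for regarding it as mild. First, it is weaker than normality. Examples 2 and 3 of [10] are problems with polynomial data which are calm at an abnormal solution.

Second, it is generic in mathematical programming. It holds for almost every right-hand side of a system of inequalities [5, Section 6.4]. For semialgebraic programs, equalities included, the value function is semialgebraic, so calmness holds outside a nowhere dense semialgebraic set. With one scalar parameter this set is finite. Much stronger generic properties are given in [7] and [9].

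This suggests an improvement of the theorems of [10]: for data as simple as those of its examples, calmness should be automatic, or at least superfluous, for almost every endpoint. We give two negative answers.

- For **polynomial** data, calmness is not automatic. With a single terminal constraint it can fail at every solution for every irrational endpoint in an interval. The same is true of Hölder calmness of any order prescribed in advance (Theorem 3.1). The calm endpoints then form a countable dense set, and density cannot be avoided (Corollary 6.1).
- For **semialgebraic** data of class $C^k$, calmness is not superfluous. The conclusions themselves can fail at every solution, for every endpoint in the unit square whose two coordinates are algebraically independent (Theorem 5.1).

Let us compare these results with earlier ones. Łojasiewicz and Sussmann [14] gave reachable sets and optimal costs which are not subanalytic. On the other hand, for control-affine systems with unconstrained controls and a cost quadratic in the control, the value function is smooth on an open dense set under natural hypotheses (Agrachev [1], Barilari and Boarotto [2]). Our value function is nowhere differentiable.

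Kupka [11] disproved Sard's theorem in infinite dimension, and polynomial maps are studied in [12]. Recently Lerario, Rizzi and Tiberio [13] disproved the sub-Riemannian Sard conjecture, and Wang and Zelenko [16] gave an equiregular counterexample. Results of this kind produce many *abnormal* trajectories. As the examples of [10] show, abnormality excludes neither calmness nor a normal multiplier, even at a minimizer. In [13] the minimizing Sard property in fact remains valid.

Abnormality is a first-order degeneracy, whereas our argument needs an endpoint which is insensitive to perturbations up to an arbitrarily high order. We obtain it from a control system that counts its own turns around an obstacle, together with a device that replaces piecewise rational data by polynomial data without changing the value. Summing independent contributions of decreasing size is Kupka's idea. Running a discrete computation in a differential equation by means of gated registers is also classical (see Branicky [3]).

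## 2. Notations and preliminaries

Throughout, $r=1-t$ and $P_+=\max(P,0)$. The letter $C$ denotes constants which may depend on the data already chosen, but not on the control.

Our problems have the form
$$\text{minimize }\ \ell_0(x(1))+\int_0^1g(t,x,u)\,dt\tag{$P_s$}$$
over the pairs $(x,u)$ satisfying
$$\dot x=f(t,x,u),\quad u(t)\in U\ \ a.e.,\quad x(0)\in S,\quad y(1)=s.$$
Here $U$ is a compact box, $S$ is an affine subspace, $\ell_0$ is linear, and $y$ consists of one or two coordinates of $x$. The maps $f$ and $g$ are of class $C^1$ and affine in $u$. The optimal value is denoted by $V(s)$, and *solution* means global solution.

This is the generalized Bolza problem in which $\ell$ is $\ell_0$ plus the indicator of the endpoint constraints, and
$$L(t,x,v)=\min\{g(t,x,u):\ u\in U,\ f(t,x,u)=v\}.$$
Indeed, by Filippov's lemma every arc of finite cost has a control along which $g=L$. The epigraph of $L(t,x,\cdot)$ is $(f,g)(t,x,U)+\{0\}\times\mathbf R_+$. It is closed, convex and locally Lipschitzian in $(t,x)$. Hence $L$ is l.s.c., epi-measurable, and epi-Lipschitzian at every arc. Of the assumptions of Theorems 3.4 and 5.1 in [10], only calmness is in question.

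**Definition 2.1.** Let $z$ be a local solution. For $\varepsilon>0$ put
$$\varphi^0_\varepsilon(\sigma)=\inf\Big\{\ell(x(0)+\sigma,x(1))+\int_0^1L(t,x,\dot x)\,dt:\ \|x-z\|_{W^{1,1}}\le\varepsilon\Big\},$$
and define $\varphi^1_\varepsilon$ by shifting $x(1)$ instead. The problem is *calm of order* $\gamma>0$ at $z$ if, for some $\varepsilon$ and some $i\in\{0,1\}$, the number $\varphi^i_\varepsilon(0)$ is finite and
$$\liminf_{\sigma\to0}\frac{\varphi^i_\varepsilon(\sigma)-\varphi^i_\varepsilon(0)}{|\sigma|^\gamma}>-\infty .$$
Calmness in the sense of [4] and [10] is the case $\gamma=1$.

**Theorem 2.2** ([10, Theorem 3.4]). *Let $L$ be as above and let $\ell$ be l.s.c. If $z$ is a $W^{1,1}$-local minimizer of $B$ at which the problem is calm, then some arc $p$ satisfies (1.1)–(1.3).*

We now describe the functions from which our data are built. Fix integers $N\ge1$ and $k\ge12N$. The functions below are defined for $(r,x)\in\Omega=(0,1]\times\mathbf R^n$.

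A *scaled function* has the form $\Phi(x_{i_1}/r^{w_1},\dots,x_{i_h}/r^{w_h})$. The weights $w_j$ are positive integers, $\Phi$ is semialgebraic and of class $C^k$, and $\partial_j\Phi$ vanishes whenever the $j$th argument lies outside a fixed bounded interval. Let $\bar w$ be the largest weight. By the chain rule, the derivatives of order $j\le k$ of a scaled function are $O(r^{-j\bar w})$, uniformly in $x$. Consequently:

$(*)$ *If $w>k\bar w$ is an integer, then $r^w$ times the scaled function, extended by zero to $r\le0$, is semialgebraic and of class $C^k$. It is bounded, together with its derivatives up to order $k$.*

A *spline* will mean a $C^k$ piecewise polynomial function on $\mathbf R$, with finitely many pieces, which is constant on the two unbounded pieces. Let $\mathcal S$ be the algebra generated by the functions $\sigma(x_i/r^w)$, where $\sigma$ is a spline. Its elements are scaled functions.

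**Definition 2.3.** A *polynomial model* of $F:\Omega\to\mathbf R$ is a pair of polynomials $\tilde F$ and $W\ge0$ in $(r,x,\zeta)$, where $\zeta$ is a vector of auxiliary variables, such that:

a) over $\Omega$, the set $\{W=0\}$ is the union of the graphs of a finite nonempty family of maps $\zeta=\zeta_*(r,x)$, called *sections*, each Lipschitzian on bounded subsets of $\Omega$;

b) $\tilde F(r,x,\zeta)-F(r,x)=O(W^N)$ on bounded sets.

The functions having a model form an algebra which contains the polynomials: use separate auxiliary variables and add the functions $W$. We call $F$ *regular* if it has a model and the properties listed in the conclusion of $(*)$.

**Lemma 2.4.** *Let $\Phi,\Phi_1,\Phi_2\in\mathcal S$, with $\inf\Phi_2>0$.*

i) *The function $r^w\Phi$ is regular for all large integers $w$.*

ii) *There is an integer $K_0\ge1$ such that $r^{-2}\Phi\,(r\Phi_1/\Phi_2)^K$ is regular for every positive multiple $K$ of $K_0$.*

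*Proof.* By $(*)$, we only have to construct the models.

i) Let $P$ be a polynomial in $(r,x)$ and put
$$W=(\zeta_1^2-\zeta_2^2-P^3)^2+\zeta_1^2\zeta_2^2,\qquad \tilde F=\sum_{i=2N}^{4N}\binom{4N}{i}\zeta_1^{2i}(P^3-\zeta_1^2)^{4N-i}.$$
The sections are $\zeta_1=\pm P_+^{3/2}$, $\zeta_2=\pm(-P)_+^{3/2}$. Since $\zeta_1^2=(\zeta_1^2-\zeta_2^2)_++\min(\zeta_1^2,\zeta_2^2)$, we have $|\zeta_1^2-P_+^3|\le2W^{1/2}$.

If $P\le0$, this gives $\tilde F=O(W^N)$. If $P\ge0$, the binomial formula gives $P^{12N}-\tilde F=O(W^N)$. Thus $P_+^{12N}$ has a model, and so has $P_+^j=P^{j-12N}P_+^{12N}$ for every $j\ge12N$.

A spline is a polynomial plus a linear combination of truncated powers $(\,\cdot-s_0)_+^j$ with $j>k$. After multiplication by a large power of $r$, an element of $\mathcal S$ is therefore a polynomial in $r$, $x$ and functions $(x_i-s_0r^{w'})_+^j$ with $j>k$. This proves i).

ii) For even $K$, the function equals $(r^{K/2-2}\Phi)(r\Phi_1^2/\Phi_2^2)^{K/2}$. Rename $\Phi_i^2$ as $\Phi_i$. By i), it suffices to find one positive power of $r\Phi_1/\Phi_2$ which has a model.

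Choose successively large integers $j,w,\mu$ so that:

- $\phi=(r\Phi_1/\Phi_2)^j$ is Lipschitzian;
- $A=r^w\Phi_2^j$ and $G=A\phi=r^{w+j}\Phi_1^j$ have models $(\tilde A,W_0)$ and $(\tilde G,W_0)$;
- $\phi^\mu/A$ is bounded and Lipschitzian.

With two new variables $\zeta_1,\zeta_2$, put
$$W=W_0+(\zeta_1\tilde A-\tilde G)^2+(\zeta_2\tilde A-\zeta_1^\mu)^2.$$
Since $A>0$, we have $W=0$ exactly when $W_0=0$, $\zeta_1=\phi$ and $\zeta_2=\phi^\mu/A$. So a) holds.

Let $\delta=\zeta_1-\phi$, $e_1=\zeta_1A-G=A\delta$ and $e_2=\zeta_2A-\zeta_1^\mu$. Both $e_1$ and $e_2$ are $O(W^{1/2})$, and both are polynomials up to $O(W^N)$. From
$$\zeta_1^\mu\delta=\zeta_2e_1-e_2\delta,\qquad \phi^\mu\delta=(\phi^\mu/A)\,e_1$$
we get $|\delta|^{\mu+1}=O(W^{1/2})$. Hence $\delta^I=O(W^N)$ for $I=2N(\mu+1)$.

Moreover, for some polynomial $P$,
$$\zeta_1^{2N\mu}\delta=(\zeta_2A-e_2)^{2N}\delta=e_2^{2N}\delta+e_1P(\zeta_2,A,e_2),$$
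so $\zeta_1^{2N\mu}\delta$ is a polynomial up to $O(W^N)$. For $K'=I(2N\mu+1)$, the same is then true of
$$\phi^{K'}=(\zeta_1-\delta)^{K'}=\sum_{i<I}\binom{K'}{i}\zeta_1^{K'-i(2N\mu+1)}\big(-\zeta_1^{2N\mu}\delta\big)^i+O(W^N).\qquad\square$$

## 3. Calmness for polynomial problems

Our main result is the following.

**Theorem 3.1.** *Let $d\ge2$ be an integer. There are an integer $c\ge1$ and a problem $(P_s)$, with $f$ and $g$ polynomial, $\ell_0=0$, $S$ a single point and $y$ scalar, which has the following properties.*

i) *For every $s\in[-1,1]$ the problem has a solution, and*
$$V(s)=\psi(s):=\min\Big\{\sum_{q\ge1}\frac{|n_q|}{q^{c}}:\ n_q\in\mathbf Z,\ \sum_{q\ge1}\frac{n_q}{q^{cd}}=s\Big\}.\tag{3.1}$$

ii) *$V$ is Hölder continuous of exponent $1/d$ on $[-1,1]$, and at every $s\in(-1,1)$*
$$\limsup_{s'\to s}\frac{|V(s')-V(s)|}{|s'-s|^{1/d}}\ge1 .$$

iii) *If $s\in[-1,1]$ is irrational and $\gamma>1/d$, then $(P_s)$ is not calm of order $\gamma$ at any solution. In particular it is not calm at any solution.*

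### The counting system

The system below is used for both Theorem 3.1 and Theorem 5.1. A point moves in a plane with three holes, whose size shrinks as $t\to1$. Each turn around the first hole adds a unit $T^m$ to a register $Q$, and the unit may be changed only while the register is empty. So $Q/T^m$ is an integer between turns, however inaccurately $T$ has been chosen. Turns around the other two holes will add negative powers of this integer to the output.

Let $\chi$ be the nondecreasing function which is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and on $[0,1]$ is proportional to $\int_0^s\tau^{k+1}(1-\tau)^{k+1}d\tau$. Its pieces have rational coefficients, and $\chi,\chi'$ are splines.

Put $I_j=[2^{-j},2^j]$. Choose splines $\kappa,\kappa_j$ with values in $[0,1]$ such that

- $\kappa=1$ on $[0,1]$ and $\kappa=0$ outside $(-\frac12,\frac32)$;
- $\kappa_j=1$ on $I_j$ and $\kappa_j=0$ outside $I_{j+1}$.

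The spline $\sigma_j(s)=1+(s-1)\kappa_j(s)$ has a positive infimum and equals $s$ on $I_j$.

The states are $\xi,\eta,T,Q$ and the control is $u\in[-R,R]^3$, where $R\ge14$ is chosen later. For $i=0,1,2$ put
$$\alpha=\xi/r^2,\quad\beta=\eta/r^2,\quad \gamma_i=\chi(\beta-1)\chi'(\alpha-2i-1),\quad\omega_i=r^{-2}\gamma_i\,(u_1+2r\alpha).$$
Both $\gamma_i$ and $\alpha\gamma_i$ belong to $\mathcal S$. With $\hat T=r^a\sigma_{a+1}(T/r^a)$, the system is
$$\dot\xi=u_1,\quad\dot\eta=u_2,\quad\dot T=r^{a-1}\chi(-1-\alpha)\,u_3,\quad\dot Q=\hat T^m\omega_0,\tag{3.2}$$
starting from $(\xi,\eta,T,Q)=(0,0,1,0)$.

By Lemma 2.4 we can fix first $a\ge2$ and then $m$ so that the right-hand sides, as affine functions of $u$, have regular coefficients. Along a trajectory we have $\dot\alpha=r^{-2}(u_1+2r\alpha)$, so that $\omega_i=\gamma_i\dot\alpha$.

Put $b=am$, $\hat Q=r^{b-1}\sigma_{b+2}(Q/r^{b-1})$ and $\lambda=\hat T^m/\hat Q$. Then $\lambda$ has the form $r\Phi_1/\Phi_2$ of Lemma 2.4, and
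$$\lambda_-r\le\lambda\le\lambda_+r\tag{3.3}$$
everywhere, for some positive constants $\lambda_\pm$.

The rules of the system are enforced by the following nonnegative element of $\mathcal S$:
$$\begin{aligned}\Pi={}&\sum_{i=0}^2\kappa(\alpha-2i-1)\kappa(\beta-1)+\chi(\alpha^2)\big(1-\kappa_a(T/r^a)\big)\\&+\chi(-\alpha)\,\chi\big(4^{b+m+1}Q^2/r^{2b}\big)+\chi(2\alpha-5)\big(1-\kappa_{b+1}(Q/r^{b-1})\big).\end{aligned}$$
It vanishes when $\xi=0$. Reading its four terms in order, we see that $\Pi<1$ implies:

(S1) $(\alpha,\beta)$ lies in none of the holes $[2i+1,2i+2]\times[1,2]$, $i=0,1,2$;

(S2) if $|\alpha|\ge1$, then $T/r^a\in I_{a+1}$, and so $\hat T=T$;

(S3) if $\alpha\le-1$, then $|Q|<2^{-b-m-1}r^b\le T^m/2$;

(S4) if $\alpha\ge3$, then $\hat Q=Q$.

Fix $w$ such that $r^w\Pi$ is regular, and put $e=w+b$. None of the exponents depends on $R$.

For a trajectory of (3.2), let $D=\int_0^1r^w\Pi\,dt$. Let $t_*$ be the first time $t<1$ at which $\Pi\ge1$, with $t_*=1$ if there is none, and let $r_*=1-t_*$.

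A *passage of index $i$* is a connected component $J$ of $\{t\in(0,t_*):\ 2i+1<\alpha(t)<2i+2\}$. It is *finished* if $\sup J<t_*$. At most one passage is unfinished. On $(0,t_*)$, the function $\omega_i$ vanishes outside the passages of index $i$.

**Lemma 3.2.** *Every trajectory of (3.2) has the following properties.*

i) $r_*^e\le CD$.

ii) *For a passage $J$ of index $i$ we have $|\int_J\omega_i|\le1$. This integral is an integer if $J$ is finished.*

iii) *On a passage of index $1$ or $2$, $\lambda$ is constant and equals $1/q$ for a positive integer $q$. If this passage is unfinished, then $1/q\le\lambda_+r_*$.*

*Proof.* i) Suppose $r_*>0$. The velocities are bounded and the weights of $\Pi$ are at most $b$, so $|\dot\Pi|\le Cr^{-b}$. Hence $\Pi\ge\frac12$ and $r\ge r_*/2$ on an interval of length $r_*^b/C$ starting at $t_*$. Integrating over this interval gives i).

ii) By (S1), either $\beta<1$ throughout $J$ or $\beta>2$ throughout $J$. Accordingly, $\omega_i=0$ or $\omega_i=\frac d{dt}\chi(\alpha-2i-1)$ on $J$. At both ends of a finished passage, $\alpha\in\{2i+1,2i+2\}$.

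iii) We work on $[0,t_*)$. The function $T$ is locally constant where $\alpha>-1$, and is positive where $\alpha\le-1$ by (S2). Since $T(0)=1$, it stays positive. Also by (S2), $\dot Q=T^m\omega_0$.

Put $\theta(t)=\int_0^t\omega_0$ and $Z=Q/T^m-\theta$. By ii), $\theta(t)$ is an integer whenever $\alpha(t)\notin(1,2)$. We have
$$\dot Z=-m\,\frac Q{T^m}\,\frac{\dot T}T .$$
This vanishes unless $\alpha<-1$. In that case $\theta\in\mathbf Z$ and $|Q/T^m|<\frac12$ by (S3), so $|Q/T^m|=\operatorname{dist}(Z,\mathbf Z)$. Thus
$$|\dot Z|\le m\,|\dot T/T|\operatorname{dist}(Z,\mathbf Z)\quad a.e.$$
Since $Z(0)=0$, Gronwall's lemma gives $Z\equiv0$.

On a passage of index $1$ or $2$, both $T$ and $Q$ are constant, and $1/\lambda=Q/T^m=\theta$ by (S2) and (S4). This is a positive integer. The last assertion follows from (3.3) on letting $t\to t_*$. $\square$

A *crossing of type $(i,q,\epsilon)$* is a finished passage $J$ of index $i\in\{1,2\}$ with $\lambda=1/q$ on $J$ and $\int_J\omega_i=\epsilon=\pm1$. Since $\omega_i=O(r^{-2})$, a compact subinterval of $[0,1)$ contains only finitely many crossings.

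**Lemma 3.3.** *For every integer $\nu\ge1$ there is $R\ge14$ with the following property. Consider a finite or infinite list of types $(i,q,\epsilon)$, repetitions allowed, with at most $\nu$ entries in each range $2^j\le q<2^{j+1}$, $j\ge0$. Then some trajectory of (3.2) with $\Pi\equiv0$ has exactly these crossings. On each crossing $|u_1|=R$ and $\omega_i$ has constant sign, and $\gamma_1=\gamma_2=0$ outside the crossings.*

*Proof.* Let $\Gamma_i$ be the closed polygon in the $(\alpha,\beta)$-plane with successive vertices
$$(0,0),\quad(2i+\tfrac12,0),\quad(2i+\tfrac12,3),\quad(2i+\tfrac52,3),\quad(2i+\tfrac52,0),\quad(0,0).$$
Its length is at most $19$. Along it $\omega_i$ has integral $1$, and the other two functions $\omega_{i'}$ vanish.

We move $\alpha$ with $u_1=\pm R$ and hold it fixed with $u_1=-2r\alpha$. We treat $\beta$ in the same way. The speed of motion is then at least $(R-13)/r^2$.

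Stage $j$ is the interval on which $2^{-j-1}\le r\le2^{-j}$. It begins with $\alpha=\beta=Q=0$ and $T=2^{-aj}$. For each entry $(i,q,\epsilon)$ with $2^j\le q<2^{j+1}$, describe $\Gamma_0$ $q$ times, then $\Gamma_i$ once with orientation $\epsilon$, then $\Gamma_0$ $q$ times backwards. After the last entry, go to $(-2,0)$, lower $T$ to $2^{-a(j+1)}$ with $u_3=-R$, return to the origin, and wait. At all other times $u_3=0$.

The time required is at most
$$\frac{19\nu(2^{j+2}+1)+4}{(R-13)4^j}+\frac{2^{a-1}2^{-j}}R .$$
This is less than $2^{-j-1}$ for all $j$ if $R$ is large.

It remains to check that the four terms of $\Pi$ vanish. The first vanishes on the polygons and on the $\alpha$-axis. The second vanishes because $T/r^a\in I_a$ at all times. The third vanishes because $Q=0$ when $\alpha<0$. Finally, when $\alpha>\frac52$ we have $Q=qT^m$, so $Q/r^{b-1}=qr\,(T/r^a)^m\in I_{b+1}$. $\square$

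## 4. Proof of Theorem 3.1

Take $N=2d$ and $k=12N$. By Lemma 2.4 we can fix $c>e$ such that $\lambda^Kr^{-2}\gamma_1$ and $\lambda^Kr^{-2}\alpha\gamma_1$ are regular for every positive multiple $K$ of $c$.

We first study $\psi$, defined on $\mathbf R$ by (3.1) with an infimum. A sequence $(n_q)$ as in (3.1) is called a *representation* of $s$, and $\sum|n_q|q^{-c}$ is its *cost*.

**Lemma 4.1.**

i) *$\psi$ is even and subadditive, and $|s|^{1/d}\le\psi(s)\le C|s|^{1/d}$ on bounded sets. Hence $\psi$ is Hölder continuous of exponent $1/d$ on bounded sets.*

ii) *The infimum is attained. There is $\nu$ such that every optimal representation of a number in $[-1,1]$ satisfies $\sum_{2^j\le q<2^{j+1}}|n_q|\le\nu$ for all $j$.*

iii) *At every $s$, $\ \limsup_{s'\to s}|\psi(s')-\psi(s)|/|s'-s|^{1/d}\ge1$.*

*Proof.* i) Evenness and subadditivity are clear. The lower bound follows from $\sum|n_q|q^{-cd}\le(\sum|n_q|q^{-c})^d$.

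If $2^{-cdj}\le|s|<2^{-cd(j-1)}$ with $j\ge1$, the expansion of $|s|$ in base $2^{cd}$ gives
$$\psi(s)\le2^{cd}\sum_{i\ge j}2^{-ci}\le2^{cd+1}|s|^{1/d}.$$
For $|s|\ge1$, use $q=1$ for the integer part.

ii) Consider representations of numbers $s_j\to s$ with bounded costs. Each coefficient is bounded, and the tails $\sum_{q>q_0}|n_q|q^{-cd}$ are at most $Cq_0^{c-cd}$. So a subsequence converges termwise to a representation of $s$, whose cost is at most the lower limit of the costs. In particular the infimum is attained.

Now take an optimal representation of $s\in[-1,1]$. Let $\nu_j$ be the sum in the statement, and let $\tau$ be the number represented by the terms with $2^j\le q<2^{j+1}$. Then $|\tau|\le\nu_j2^{-cdj}$ and $|\tau|\le\psi(s)\le C$. By optimality and subadditivity, these terms cost at most $\psi(\tau)$. Thus
$$\nu_j2^{-c(j+1)}\le C\nu_j^{1/d}2^{-cj},$$
which bounds $\nu_j$.

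iii) Suppose that $s$ has an optimal representation with infinitely many nonzero terms. Its tails $\tau$ tend to $0$, infinitely many of them are nonzero, and deleting a tail gives $\psi(s-\tau)\le\psi(s)-|\tau|^{1/d}$.

Otherwise, take optimal representations of numbers $s_j\to s$ with $s_j\ne s$. As in ii), a subsequence converges termwise to an optimal representation of $s$, which is supported in some range $q\le q_0$. For large $j$ in the subsequence, the coefficients with $q\le q_0$ agree with their limits, and the others represent $s_j-s$. Hence $\psi(s_j)\ge\psi(s)+|s_j-s|^{1/d}$. $\square$

Fix $R$ by Lemma 3.3 for this $\nu$. We first realize $\psi$ with regular data, and then pass to polynomial data.

**Step 1: regular data.** Adjoin to (3.2) the equation $\dot y=\lambda^{cd}\omega_1$ with $y(0)=0$. Consider the cost $J=\int_0^1g_0\,dt$, where
$$g_0=\lambda^cr^{-2}\gamma_1\Big(R+\frac{2r\alpha u_1}R\Big)+\Lambda r^w\Pi .$$
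For $|u_1|,|h|\le R$ we have $|u_1+h|\le R+u_1h/R$, with equality if $|u_1|=R$. Since $|2r\alpha|\le8$ where $\gamma_1\ne0$, this gives
$$g_0\ge\lambda^c|\omega_1|+\Lambda r^w\Pi\ge0 .\tag{4.1}$$

In the sums below, $(q,\epsilon)$ runs over the crossings of index $1$. By (4.1), $J\ge\sum q^{-c}+\Lambda D$. By Lemma 3.2 and the bound $|\dot y|\le Cr^{cd-2}$,
$$y(1)=\sum\epsilon q^{-cd}+\delta,\qquad|\delta|\le Cr_*^{cd-1},\tag{4.2}$$
where $\delta$ accounts for the unfinished passage and the interval $[t_*,1]$.

Since $c-1/d\ge e$, Lemmas 4.1 and 3.2 give $\psi(\delta)\le Cr_*^e\le CD$. Hence $\psi(y(1))\le\sum q^{-c}+CD$. We fix $\Lambda$ so large that every trajectory satisfies
$$J\ge\psi(y(1))+D.\tag{4.3}$$

Conversely, let $|s|\le1$ and apply Lemma 3.3 to an optimal representation of $s$, using only the index $i=1$. Along the resulting trajectory the first inequality in (4.1) is an equality. So $y(1)=s$ and $J=\psi(s)$.

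**Step 2: polynomial data.** Replace each coefficient in the equations for $T,Q,y$ and in $g_0$ by the polynomial of a model. We take the models in the variables $(r,\xi)$ for $\dot T$, in $(r,\xi,\eta,T)$ for $\dot Q$, and in $(r,\xi,\eta,T,Q)$ for $\dot y$ and $g_0$. Let $\tilde g_0$ be the resulting integrand. Let $\zeta$ collect all the auxiliary variables, and let $W$ be the sum of the corresponding polynomials $W$.

We make $\zeta$ a state variable, with
$$\dot\zeta=v,\qquad|v_i|\le R',$$
starting from the value of one of the sections at the initial point. The trajectories of Step 1 are uniformly bounded and uniformly Lipschitzian. We can therefore choose $R'$ so large that, along each of them, every section has speed at most $R'$.

The problem $(P_s)$ is to minimize
$$\tilde J=\int_0^1(\tilde g_0+\Lambda'W)\,dt$$
subject to $y(1)=s$. Its data are polynomial, affine in $(u,v)$, and independent of $y$. The system is triangular in the order $(\xi,\eta,\zeta),T,Q,y$. So its trajectories exist on $[0,1]$ and are uniformly bounded and uniformly Lipschitzian.

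Consider such a trajectory and put $E=\int_0^1W\,dt$. As a function of $t$, $W$ is nonnegative, bounded and Lipschitzian with uniform constants. Hence $\max W\le CE^{1/2}$, and so $W^N\le CE^d$.

Use primes for the trajectory of Step 1 with the same control $u$, and for the quantities attached to it. Definition 2.3 b) and Gronwall's lemma give
$$\max_t|(\xi,\eta,T,Q,y)-(\xi',\eta',T',Q',y')|\le CE^d,\qquad\Big|\int_0^1\tilde g_0\,dt-J'\Big|\le CE^d.\tag{4.4}$$
In particular $|\psi(y(1))-\psi(y'(1))|\le CE$. Since $E$ is bounded, (4.3) allows us to fix $\Lambda'$ so large that
$$\tilde J\ge J'\qquad\text{and}\qquad\tilde J\ge\psi(y(1))+D'+E\tag{4.5}$$
for every trajectory.

On the other hand, each trajectory of Step 1 lifts along a section to a trajectory with $W\equiv0$ and the same cost. This proves i). Assertion ii) follows from Lemma 4.1.

**Step 3: failure of calmness.** Let $s\in[-1,1]$ be irrational and let $z$ be any solution. By (4.5), $E=D'=0$. So the first five coordinates of $z$ form a trajectory of Step 1 with $\Pi\equiv0$ and $t_*=1$.

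By (4.2), $s=\sum\epsilon q^{-cd}$. Since $s$ is irrational, there are infinitely many crossings, and they accumulate at $t=1$. On the crossings, $\alpha>3$ and $0<T\le2^{a+1}r^a$. Hence $T$ is not constant on any interval $(t,1)$, so $\alpha<-1$ at times arbitrarily close to $1$. It follows that there are times $t_j<1$, tending to $1$, with $\xi(t_j)=0$.

Define $z_j$ to be $z$ on $[0,t_j]$. After $t_j$, take $u=0$ and let $\zeta$ follow a section through $\zeta(t_j)$. On $(t_j,1)$ the first five coordinates are then constant and the running cost is zero. Since the velocities are bounded, $z_j\to z$ in $W^{1,1}$.

The terminal value $s_j$ of $y$ along $z_j$ is rational. So $\tau_j=s-s_j$ is nonzero, and it tends to $0$. The crossings after $t_j$ represent $\tau_j$, and (4.1) gives
$$\tilde J(z_j)\le\psi(s)-\psi(\tau_j)\le\psi(s)-|\tau_j|^{1/d}.\tag{4.6}$$

Let $e_y$ be the unit vector of the $y$-axis and let $\varepsilon>0$. For large $j$, the arc $z_j$ is admissible for $\varphi^1_\varepsilon(\tau_je_y)$. The arc $z_j+\tau_je_y$ has the same cost and is admissible for $\varphi^0_\varepsilon(-\tau_je_y)$. As $\varphi^i_\varepsilon(0)=\psi(s)$, both quotients in Definition 2.1 are at most $-|\tau_j|^{1/d-\gamma}$ at these points. This tends to $-\infty$, which proves iii). $\square$

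## 5. Failure of the Lagrangian and Hamiltonian conditions

With a second output, the counting system also defeats the conclusions of the theorems of [10]. Almost every point of the plane has coordinates which are algebraically independent over $\mathbf Q$, since the exceptions lie on countably many algebraic curves.

**Theorem 5.1.** *For every integer $k\ge1$ there is a problem $(P_s)$ in $\mathbf R^7$, with three controls, with $y=(y_1,y_2)$, and with $f,g$ semialgebraic, bounded, Lipschitzian and of class $C^k$, which has the following property. Let $s\in[0,1]^2$ have coordinates algebraically independent over $\mathbf Q$. Then $(P_s)$ has solutions, and no solution admits an arc $p$ satisfying (1.2) together with (1.1) or (1.4).*

*This remains true if (1.1) and (1.4) are replaced by $(\dot p,p)\in\overline\partial L$ and $(-\dot p,\dot z)\in\overline\partial H$, where $\overline\partial$ is Clarke's subdifferential.*

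*Proof.* We may assume $k\ge12$ and take $N=1$. Fix an integer $M>ke+2$, and take $R$ from Lemma 3.3 with $\nu=2^{M+1}$. Adjoin to (3.2) the equations
$$\dot\rho=0,\qquad\dot y_i=\lambda^M\chi(2-\rho/\lambda^e)\,\omega_i\quad(i=1,2),$$
with $y(0)=0$ and $\rho(0)$ free. The cost is $-\rho(1)+\Lambda D$.

By (3.3), $\chi(2-\rho/\lambda^e)$ is a scaled function with weights at most $e$. So $(*)$ gives the required regularity of the data.

*The value is at most zero.* Expand $s_1$ and $s_2$ in base $2^M$. Apply Lemma 3.3 with $q=2^j$, each type $(i,2^j,1)$ being repeated according to the $j$th digit of $s_i$. With $\rho=0$, this gives a feasible trajectory of cost $0$.

*Every solution has $\rho=0$.* We claim that every feasible trajectory satisfies
$$\rho\le2(\lambda_+r_*)^e .\tag{5.1}$$
Suppose not, so that in particular $\rho>0$. The factor $\chi(2-\rho/\lambda^e)$ vanishes whenever $2\lambda^e\le\rho$. By (3.3) and Lemma 3.2, it therefore vanishes after $t_*$, on an unfinished passage of index $1$ or $2$, and on all but finitely many crossings.

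Consequently each $s_i$ is a finite sum of numbers $\epsilon q^{-M}\chi(2-\rho q^e)$, and so belongs to $\mathbf Q[\rho]$. Any two elements of $\mathbf Q[\rho]$ are algebraically dependent over $\mathbf Q$. This contradiction proves (5.1).

By (5.1) and Lemma 3.2 i), $\rho\le C_0D$ with $C_0$ independent of $s$. Take $\Lambda=C_0+1$. Then every feasible trajectory costs at least $D\ge0$. So the value is $0$, it is attained, and every solution has $D=0$ and $\rho=0$.

*There is no adjoint arc.* Fix $t<1$. In the region $|\rho|<(\lambda_-r)^e$, the data do not depend on $\rho$. Hence neither do $L(t,\cdot,\cdot)$ and $H(t,\cdot,\cdot)$. Along a solution, all their limiting and Clarke subgradients thus have zero component in the state variable $\rho$.

Each of the four adjoint inclusions therefore gives $\dot p_\rho=0$ a.e. But (1.2) gives $p_\rho(0)=0$ and $p_\rho(1)=1$. $\square$

## 6. Applications

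We return to the polynomial problem of Theorem 3.1 and draw two consequences.

### 6.1. The calm endpoints and exact penalization

The proofs in [10] start by replacing the terminal constraint with a multiple of its violation [10, Proposition 3.5]. In our example we can say exactly which powers of the violation will do.

**Corollary 6.1.** *The problem of Theorem 3.1 has the following properties.*

i) *The set of $s\in(-1,1)$ for which $(P_s)$ is calm at some solution is countable and dense in $(-1,1)$.*

ii) *Let $s\in[-1,1]$ be irrational, let $z$ be a solution, and let $\gamma>0$. Then $z$ is a $W^{1,1}$-local minimizer of $\tilde J+K|y(1)-s|^\gamma$, without terminal constraint, for some $K>0$ if and only if $\gamma\le1/d$.*

*Proof.* i) Countability follows from Theorem 3.1 iii). Given $s_0\in(-1,1)$, let $s$ minimize $\psi+K(\,\cdot-s_0)^2$ on $\mathbf R$. Then $s\to s_0$ as $K\to\infty$. For fixed $K$ we have $\psi(s')\ge\psi(s)-C|s'-s|$ for $s'$ near $s$. By (4.5), $\varphi^1_\varepsilon(\sigma)\ge\psi(s-\sigma_y)$. So for large $K$, the problem $(P_s)$ is calm at each of its solutions.

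ii) If $\gamma\le1/d$, use (4.5), the Hölder continuity of $\psi$ and the boundedness of $y(1)$. If $\gamma>1/d$, use (4.6). $\square$

The density argument applies to any problem whose value is attained and continuous on an open set. So the countable set in i) cannot be reduced to a nowhere dense one in any such example.

### 6.2. Multipliers without calmness

In the polynomial example, the conclusion of Theorem 2.2 holds at all the irrational endpoints, although its hypothesis fails there. So calmness can be far from necessary as well.

**Proposition 6.2.** *In the problem of Theorem 3.1, let $s\in[-1,1]$ be irrational. Then every solution $z$ admits an arc $p$ satisfying (1.1)–(1.3), with $p(1)=0$.*

*Proof.* Take $t_j,z_j,s_j$ from Step 3. By (4.6) and subadditivity, $\tilde J(z_j)\le\psi(s_j)$. We claim that $z_j$ is a local minimizer of $\tilde J$ with free right endpoint.

Let $x$ be a trajectory uniformly close to $z_j$. Then $E$ is small. By (4.4), the associated trajectory of Step 1 is uniformly close to the first five coordinates of $z_j$. It therefore has $\Pi<1$ on $[0,t_j]$, and $|\alpha|<1$ at time $t_j$.

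By Lemma 3.2 and (3.3), $y'(t_j)$ lies in the group generated by the numbers $q^{-cd}$ with $q\le1/(\lambda_-(1-t_j))$. This group is discrete and contains $s_j$, so $y'(t_j)=s_j$ when $x$ is close enough to $z_j$. Now (4.5) and (4.1) give $\tilde J(x)\ge J'\ge\psi(s_j)$, which proves the claim.

A problem with free right endpoint and no terminal cost is calm, since $\varphi^1_\varepsilon$ is constant. So Theorem 2.2 provides arcs $p_j$ satisfying (1.1) and (1.3) along $z_j$, with $p_j(1)=0$. The epi-Lipschitz property gives $|\dot p_j|\le C(1+|p_j|)$. A subsequence therefore converges uniformly to an arc $p$ with $p(1)=0$.

Along $z$, the right-hand side of (1.1) is a convex-valued, locally bounded multifunction of $p$ with closed graph. Since $z_j=z$ on $[0,t_j]$, the compactness theorem for trajectories [5, Theorem 3.1.7] shows that $p$ satisfies (1.1). Relation (1.3) passes to the limit pointwise. Finally, (1.2) holds because the initial point is fixed and $p(1)=0$. $\square$

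**Remark 6.3.** The data of Theorem 5.1 are semialgebraic but not analytic, and we do not know whether they can be made polynomial. In both constructions the controls are bounded, the cost is affine in the control, and the terminal coordinates other than $y$ are free. We make no claim about sub-Riemannian problems.
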